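# ON THE HAUSDORFF ERROR CERTIFIED BY COUNTING NONDOMINATED POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well the number $m^*$ of nondominated objective vectors in a discretization of dispersion $t$ controls the Hausdorff distance $\mathbb H$ between the true and discretized efficient sets. Throughout, objective values are exact and the constraints are inactive. For two spherical quadratic objectives, Ondes and Hunter (2021) show that $\mathbb H\le t\sqrt{2m^*+1}$. We find the least upper bound in their setting, which is $t\sqrt{2m^*-1}$ for odd $m^*$. On regular grids, the exponent itself improves. For spherical quadratics on any lattice, $\mathbb H\le 6t(m^*)^{1/3}$. For strongly convex quadratics on a cubic grid, $\mathbb H\le Ct(m^*)^{3/8}$, where $C$ depends only on the dimension and the largest condition number. Both bounds hold for any number of objectives, and both exponents are optimal in every dimension $q\ge2$. For smooth strongly convex objectives, the optimal exponent is $1/2$ even on a cubic grid.

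## 1 INTRODUCTION

Our setting is the multi-objective problem

$$\text{Problem } M:\quad \text{minimize } f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X,$$

where $d\ge2$ and $\mathcal X\subset\mathbb R^q$, $q\ge2$, is compact. Write $y\preceq x$ if $f_i(y)\le f_i(x)$ for all $i$. The point $y$ *dominates* $x$ if, in addition, $f(y)\ne f(x)$. The nondominated points of $\mathcal X$ form the efficient set $\mathcal E$.

A basic method evaluates $f$ on a finite design $\mathcal X_m\subset\mathcal X$ and returns the set $\mathcal E_m$ of design points that no design point dominates. Its error is the Hausdorff distance $\mathbb H:=\mathbb H(\mathcal E,\mathcal E_m)$, which is also the deterministic part of the error when $f$ is estimated by simulation. The user knows the dispersion $t$ of the design and observes

$$m^*:=|f(\mathcal E_m)|,$$

the size of the discretized Pareto set. We ask what accuracy these two numbers certify, under the following assumption on the objectives.

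**Assumption 1** Each $f_i$ is twice continuously differentiable on $\mathbb R^q$ and, after multiplication by a positive constant, has all its Hessian eigenvalues in $[1,\kappa]$.

Such multiplication does not affect dominance, so we assume it has been done. Let $a_i$ be the minimizer of $f_i$, and let $\ell:=\max_{i,j}\|a_i-a_j\|$. The objectives are *spherical* if $\kappa=1$, in which case $f_i(x)=\frac12\|x-a_i\|^2$ up to an additive constant.

We treat two kinds of design. The first is the setting of Ondes and Hunter (2021).

**Assumption 2** (arbitrary design) There are two spherical objectives with $a_1\ne a_2$, and $t=\sup_{x\in\mathcal X}\operatorname{dist}(x,\mathcal X_m)$. The set $\mathcal X$ is convex and contains the closed $t$-neighborhood of the segment $[a_1,a_2]$.

**Assumption 3** (lattice design) The design is $\mathcal X_m=\mathcal X\cap\Lambda$, where $\Lambda$ is a translate of a full-rank lattice, and $t=\sup_{x\in\mathbb R^q}\operatorname{dist}(x,\Lambda)$. The set $\mathcal X$ contains the efficient sets of $f$ over $\mathbb R^q$ and over $\Lambda$.

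We call $\Lambda$ a *cubic grid* if it is a translate of $\delta\mathbb Z^q$ for some $\delta>0$. By Lemma 6 below, the containment in Assumption 3 holds for all small $t$ when the unconstrained efficient set is interior to $\mathcal X$.

## 2 THE MAIN RESULTS

Under Assumption 2, Ondes and Hunter (2021) obtain the least upper bound $\mathbb H\le\sqrt{t\ell+t^2}$, complementing a one-sided estimate of Pardalos et al. (2017). Because $\ell$ is unknown, they deduce the observable bound

$$\mathbb H\le t\sqrt{2m^*+1}.\tag{1}$$

Ondes and Hunter (2023) establish the rate $O(\sqrt t)$ for two convex quadratics, and Ondes and Hunter (2025) bound a different performance indicator under sampling error. We know of no earlier bound like (1) with an exponent below $1/2$.

Our first theorem shows that, for arbitrary designs, (1) leaves almost no room.

**Theorem 1** Under Assumption 2, the least upper bound on $\mathbb H/t$ over all problems and designs with $m^*=k$ is

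$$\beta_k=\begin{cases}1,&k=1,2,\\ \sqrt{2k-1},&k\ge3\text{ odd},\\ \sqrt{(2k-1)\bigl(1-(k-1)^{-2}\bigr)},&k\ge4\text{ even}.\end{cases}$$

The extremal designs have one isolated nondominated point far from $\mathcal E$. On a lattice, one such point forces many others.

**Theorem 2** Let Assumptions 1 and 3 hold with spherical objectives. Then, for every $q$, $d$ and $\Lambda$,
$$\mathbb H\le 6t\,(m^*)^{1/3}.$$

When the Hessians differ, the efficient set can bend, and a third exponent appears.

**Theorem 3** Let Assumptions 1 and 3 hold with quadratic objectives on a cubic grid. Then, for a constant $C$ depending only on $q$ and $\kappa$,
$$\mathbb H\le Ct\,(m^*)^{3/8}.$$

Theorem 3 rests on the following dichotomy.

**Proposition 4** Under the hypotheses of Theorem 3, there are $c,C>0$ depending only on $q$ and $\kappa$ such that
$$\mathbb H\le C\bigl(t+t^{2/3}\ell^{1/3}\bigr)\qquad\text{or}\qquad m^*\ge c\,(\ell/t)^{4/3}.$$

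For nonquadratic objectives satisfying Assumptions 1 and 3, Lemma 6 gives $\mathbb H\le\sqrt5\,\kappa^{5/4}t\,(m^*)^{1/2}$. None of the three exponents can be lowered.

**Theorem 5** Fix $q\ge2$ and $\kappa>1$. In each case below there are a constant $c>0$ and a sequence of bi-objective problems on a cubic grid, satisfying Assumptions 1 and 3, along which $m^*\to\infty$ and

- (a) the objectives are spherical and $\mathbb H\ge ct(m^*)^{1/3}$;
- (b) the objectives are quadratic and $\mathbb H\ge ct(m^*)^{3/8}$;
- (c) the objectives are infinitely differentiable and $\mathbb H\ge ct(m^*)^{1/2}$.

In particular, the optimal exponent for quadratics jumps from $1/3$ to $3/8$ as soon as $\kappa$ exceeds one.

## 3 PROOFS

### 3.1 Preliminaries

For a probability vector $\mu$, the weighted sum $\sum_i\mu_if_i$ has Hessian eigenvalues in $[1,\kappa]$. Its unique minimizer depends continuously on $\mu$, and these minimizers make up the unconstrained efficient set (Ehrgott 2005, Chapter 3).

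Put $Y=\mathcal X_m$ under Assumption 2 and $Y=\Lambda$ under Assumption 3. By coercivity, every point of a closed set is either efficient in that set or dominated by a point that is. Hence $\mathcal E$ is the unconstrained efficient set, which is compact and connected, and $\mathcal E_m$ is the efficient set over $Y$.

To handle ties, choose $\mathcal R\subseteq\mathcal E_m$ containing one point for each vector in $f(\mathcal E_m)$. Then $|\mathcal R|=m^*$, and

$$\text{for every } w\in Y \text{ there is } w^*\in\mathcal R \text{ with } w^*\preceq w.\tag{2}$$

The next lemma extends the reasoning behind (1). Part (b) uses the max-type merit function studied by Tanabe et al. (2024).

**Lemma 6** Let Assumption 1 hold together with Assumption 2 or 3.

- (a) Each $e\in\mathcal E$ satisfies $\|e-a_i\|\le\kappa\ell$ for all $i$, and $\operatorname{dist}(e,\mathcal R)\le\sqrt\kappa\,t$. Also, $\ell\le2\sqrt\kappa\,tm^*$.
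- (b) For each $w\in\mathcal E_m$ there is $e\in\mathcal E$ such that no $y\in Y$ has $f_i(y)<f_i(e)+\frac12\|w-e\|^2$ for all $i$. This $e$ satisfies $\|w-e\|^2\le2\kappa^2\ell t+\kappa t^2$.
- (c) $\mathbb H^2\le2\kappa^2\ell t+\kappa t^2\le5\kappa^{5/2}t^2m^*$.

*Proof.* (a) Let $e$ minimize the weighted sum $F$. Then $\|e-a_i\|\le\|\nabla F(a_i)\|\le\kappa\ell$. If $w\in Y$ is within $t$ of $e$, then
$$\tfrac12\|w^*-e\|^2\le F(w^*)-F(e)\le F(w)-F(e)\le\tfrac12\kappa t^2.$$
So $m^*$ balls of radius $\sqrt\kappa\,t$ cover the connected set $\mathcal E$. Projecting onto a line through two of the $a_i$ at distance $\ell$ gives the last claim.

(b) Let $e$ minimize $y\mapsto\max_i(f_i(y)-f_i(w))$. By the optimality condition, $e$ minimizes a weighted sum $F$ of the objectives that attain the maximum at $e$. Thus $e\in\mathcal E$ and
$$\max_i\,(f_i(e)-f_i(w))=F(e)-F(w)\le-\tfrac12\|w-e\|^2.$$
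A point $y$ as in the statement would therefore dominate $w$. By (a), $\|\nabla f_i(e)\|\le\kappa^2\ell$. So a point $y\in Y$ within $t$ of $e$ has $f_i(y)\le f_i(e)+\kappa^2\ell t+\kappa t^2/2$ for all $i$, which gives the bound.

Part (c) follows from (a) and (b). ∎

### 3.2 Proof of Theorem 1

Write $r_i(y)=\|y-a_i\|$. For $s\in[0,\ell]$, let $z(s)$ be the point of $\mathcal E=[a_1,a_2]$ at distance $s$ from $a_1$.

*Upper bound.* Scale so that $t=1$. By Lemma 6(a), it suffices to bound $\operatorname{dist}(x,\mathcal E)$ for $x\in\mathcal E_m$ with $\operatorname{dist}(x,\mathcal E)>1$. Choose $\mathcal R$ to contain $x$, and put $u=r_1(x)-1>0$ and $u'=r_2(x)-1>0$.

Apply (2) to a design point within distance one of $z(s)$. This shows that for each $s\in[0,\ell]$, some $y\in\mathcal R$ satisfies

$$r_1(y)\le s+1,\qquad r_2(y)\le\ell-s+1.\tag{3}$$

It follows that $u+u'\le\ell$, since otherwise the choice $s=\ell u/(u+u')$ gives a point dominating $x$.

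Let $j$ count the $y\in\mathcal R$ with $r_1(y)<r_1(x)$, and let $j'$ count those with $r_2(y)<r_2(x)$. Since $x$ is nondominated, $j+j'\le k-1$. Because $r_1+r_2\ge\ell$, a fixed $y$ satisfies (3) on an interval of length at most two. Every $s\in[0,u)$ is served by one of the first $j$ points, so $u\le2j$. Likewise $u'\le2j'$. In particular $j,j'\ge1$ and $k\ge3$, which settles the case $k\le2$.

If $\min(u,u')\le1$, then $\operatorname{dist}(x,\mathcal E)\le2<\beta_k$. Suppose then that $u,u'>1$. For $\theta\in[0,1]$,
$$\|x-(1-\theta)a_1-\theta a_2\|^2=(1-\theta)r_1(x)^2+\theta r_2(x)^2-\theta(1-\theta)\ell^2,$$
and the right side can only grow when $\ell$ is replaced by $u+u'$. The triangle with base $u+u'$ and sides $u+1$, $u'+1$ has acute base angles. Heron's formula for its height therefore gives
$$\operatorname{dist}(x,\mathcal E)^2\le\Phi(u,u'):=\frac{4uu'(u+u'+1)}{(u+u')^2}.$$
The derivative $\partial\Phi/\partial u$ has the sign of $u'(u+u')+u'-u$, so $\Phi$ increases in each variable on $[1,\infty)^2$. Thus $\Phi(u,u')\le\Phi(2j,2j')$. The latter is largest when $j+j'=k-1$ and $|j-j'|\le1$, where it equals $\beta_k^2$.

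*Lower bound.* We use the configuration drawn in Figure 1 of Ondes and Hunter (2021). Let $\ell=2n$ for an integer $n\ge1$, and let $y_i=z(2i-1)$ for $1\le i\le n$. Let $\mathcal D$ be the set of $y\in\mathbb R^q$ such that $y_i\preceq y$ for some $i$. Its complement is the union of the open lenses
$$\{r_1<2i+1,\ r_2<\ell-2i+1\},\qquad 0\le i\le n.$$
These lenses are disjoint, and each lies in an open slab of width two. Hence every closed unit ball meets $\mathcal D$.

Take $\mathcal X$ to be a large ball. Form a design from the $y_i$ and a finite $\varepsilon$-net of $\mathcal D\cap\mathcal X$. It has $t\le1+\varepsilon$, $m^*=n$ and $\mathbb H=1$, which settles $k\le2$.

For $k\ge3$, take $n=k-1=j+j'$ with $|j-j'|\le1$. Add a point $x$ with $r_1(x)=2j+1-\varepsilon$ and $r_2(x)=2j'+1-\varepsilon$. It is incomparable with every $y_i$, so $m^*=k$. As $\varepsilon\to0$, we have $\operatorname{dist}(x,\mathcal E)^2\to\Phi(2j,2j')=\beta_k^2$. ∎

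### 3.3 Proof of Theorem 2

Here $\mathcal E=\operatorname{conv}\{a_1,\dots,a_d\}$. We may assume $\mathbb H>t$. By Lemma 6(a), $\mathbb H=\operatorname{dist}(x,\mathcal E)$ for some $x\in\mathcal E_m$.

*Step 1: nondominated points fill the region between $x$ and $\mathcal E$.* For $v\in\Lambda-\Lambda$, define the affine function
$$\gamma_v(y)=\langle y,v\rangle-\max_i\langle a_i,v\rangle.$$
Expanding squares shows that $y-v\preceq y$ exactly when $\gamma_v(y)\ge\|v\|^2/2$, and that strict inequality implies dominance. Hence $\gamma_v(x)\le\|v\|^2/2$. Also, $\gamma_v\le0$ on $\mathcal E$.

Let $y=(1-\theta)e+\theta x$ with $e\in\mathcal E$ and $0\le\theta\le1/2$. Then $\gamma_v(y)\le\|v\|^2/4$ for every $v$. Choose $w\in\Lambda$ within $t$ of $y$, and write $w^*=w-v$. We have
$$\langle w-y,v\rangle=\gamma_v(w)-\gamma_v(y)\ge\|v\|^2/4.$$
Therefore $\|v\|\le4t$, and

$$\|w^*-y\|^2=\|w-y\|^2-2\langle w-y,v\rangle+\|v\|^2\le t^2+\|v\|^2/2\le9t^2.\tag{4}$$

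*Step 2: the region is large.* Let $e_0$ be the point of $\mathcal E$ nearest to $x$, and let $\nu=(x-e_0)/\mathbb H$. Then $\langle\nu,e_0-a_i\rangle\ge0$ for all $i$. Let $b_i$ be the distance from $a_i$ to the line through $x$ and $e_0$. Choose $e_0+z\in\Lambda$ with $\|z\|\le t$. Splitting $z$ along $\nu$ and $\nu^\perp$ gives
$$\|x-a_i\|^2-\|e_0+z-a_i\|^2=\mathbb H^2-\|z\|^2+2\langle\mathbb H\nu-z,e_0-a_i\rangle\ge\mathbb H^2-t^2-2tb_i.$$
Since $x$ is nondominated, $b_i\ge(\mathbb H^2-t^2)/(2t)$ for some $i$.

The triangle with vertices $x,e_0,a_i$ has area $\mathbb Hb_i/2$. By (4), three quarters of it is covered by $m^*$ balls of radius $3t$. Hence
$$\mathbb H(\mathbb H^2-t^2)\le48\pi t^3m^*.$$
If $\mathbb H>6t(m^*)^{1/3}$, the left side would exceed $210\,t^3m^*$, a contradiction. ∎

### 3.4 Two Tools for Quadratic Objectives

From now on $\Lambda=\mathbb Z^q$, which we may assume after translating and scaling. We write $U\lesssim V$ when $U\le CV$ for a constant $C$ depending only on $q$ and $\kappa$.

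Let the objectives be quadratic with Hessians $A_i$, labeled so that $\|a_1-a_2\|=\ell$. For $\lambda\in[0,1]$, let $F_\lambda=(1-\lambda)f_1+\lambda f_2$, with Hessian $B_\lambda$ and minimizer $e(\lambda)$. This is the usual parametrization of the efficient curve of two quadratics (Toure et al. 2019). With $g(\lambda):=\nabla(f_1-f_2)(e(\lambda))$, the equation $\nabla F_\lambda(e(\lambda))=0$ gives

$$\nabla f_1(e(\lambda))=\lambda g,\quad \nabla f_2(e(\lambda))=-(1-\lambda)g,\quad e'(\lambda)=B_\lambda^{-1}g,\quad \ell\le\|g\|\le\kappa\ell.\tag{5}$$

The last bounds hold because $a_2-a_1=(\lambda A_1^{-1}+(1-\lambda)A_2^{-1})g$.

Put $\eta=(16\kappa)^{-q}$, and write $|J|$ for the Lebesgue measure of $J\subseteq\mathbb R$.

**Lemma 7** Let $\varphi(\lambda)=\|T(e(\lambda))\|$, where $T:\mathbb R^q\to\mathbb R^q$ is affine. For $b\ge0$, each of the sets $\{\varphi\le b\}$ and $\{\varphi>b\}$ is a union of at most $2q+1$ intervals. If $J\subseteq[0,1]$ is a closed interval with $\max_J\varphi>0$, then
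$$|\{\lambda\in J:\varphi(\lambda)\le\eta\max\nolimits_J\varphi\}|\le|J|/4.$$

*Proof.* By Cramer's rule, both $P=(\det B_\lambda)^2\varphi^2$ and $(\det B_\lambda)^2$ are polynomials in $\lambda$ of degree at most $2q$. This gives the first claim.

The Remez inequality (see Brudnyi and Ganzburg 1973) states that
$$\sup_J|P|\le(4|J|/|S|)^{2q}\sup_S|P|$$
for such a polynomial and any $S\subseteq J$ of positive measure. Apply it to the set $S$ in the statement. Since $1\le\det B_\lambda\le\kappa^q$, we obtain $1\le(4\kappa|J|/|S|)^q\eta$, that is, $|S|\le|J|/4$. ∎

For $g\ne0$ and $0<\alpha\le\beta$, let $Z(y,g,\alpha,\beta)$ be the closed cylinder with center $y$, axis parallel to $g$, half-height $\alpha$ and radius $\beta$. An integer vector is *primitive* if its entries have greatest common divisor one.

**Lemma 8** There is $\omega=\omega(q)$ such that, if $Z(y,g,\alpha,\beta)$ contains no integer point, then some primitive $p\in\mathbb Z^q$ satisfies $\|p\|\le\omega/\alpha$ and $\operatorname{dist}(p,\mathbb Rg)\le\omega/\beta$.

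*Proof.* Khinchine's flatness theorem (see Kannan and Lovász 1988) states that a convex body $K$ without integer points satisfies $\max_K\langle p,\cdot\rangle-\min_K\langle p,\cdot\rangle\le\omega(q)$ for some nonzero $p\in\mathbb Z^q$. We may take $p$ primitive. For the cylinder, the left side equals $2\alpha|\langle p,g\rangle|/\|g\|+2\beta\operatorname{dist}(p,\mathbb Rg)$. ∎

### 3.5 Proofs of Proposition 4 and Theorem 3

*Proof of Proposition 4.* By Lemma 6(c), we may assume that $\ell$ exceeds a large constant. Put $Q=\ell^{1/3}$. We must show that $\mathbb H\lesssim Q$ or $m^*\gtrsim\ell Q$.

For primitive $p$, let $\varphi_p(\lambda)=\operatorname{dist}(g(\lambda),\mathbb Rp)$. This function has the form required in Lemma 7. Call $\lambda$ *$(p,\varepsilon)$-resonant* if
$$\|p\|\le\varepsilon Q\qquad\text{and}\qquad\|p\|\,\varphi_p(\lambda)\le\varepsilon Q^2.$$
Fix $\varepsilon=1/(10\kappa q)$.

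No $\lambda$ is both $(p,\varepsilon)$-resonant and $(p',\varepsilon)$-resonant with $p'\ne\pm p$. Indeed, the sine of the angle between $\mathbb Rp$ and $\mathbb Rp'$ would then be at most
$$\frac{\varepsilon}{Q\|p\|}+\frac{\varepsilon}{Q\|p'\|}\le\frac{2\varepsilon^2}{\|p\|\|p'\|},$$
whereas for independent integer vectors it is at least $1/(\|p\|\|p'\|)$.

We distinguish whether the curve escapes every resonance or is trapped in one. This division, and the measure estimate in Case 1, follow the idea of the nondivergence method of Kleinbock and Margulis (1998).

**Case 1: there is no $p$ for which all of $[0,1]$ is $(p,\varepsilon)$-resonant.**

For each $p$, the $(p,\varepsilon)$-resonant parameters form finitely many closed intervals. Each has an endpoint at which $\|p\|\varphi_p=\varepsilon Q^2$. By Lemma 7, at most a quarter of each interval is $(p,\eta\varepsilon)$-resonant. Intervals belonging to different pairs $\pm p$ are disjoint. Therefore the set $G$ of $\lambda\in[1/4,3/4]$ that are not $(p,\eta\varepsilon)$-resonant for any $p$ has $|G|\ge1/4$.

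Let $\lambda\in G$ and $D=\kappa\omega/(\eta\varepsilon)$. The cylinder $Z(e(\lambda),g(\lambda),D/Q,DQ)$ contains an integer point $w$. Otherwise Lemma 8 would give $p$ with $\|p\|\le\eta\varepsilon Q$ and
$$\|p\|\varphi_p(\lambda)=\|g\|\operatorname{dist}(p,\mathbb Rg)\le\frac{\kappa\ell\omega}{DQ}=\eta\varepsilon Q^2.$$

By (5) and Taylor's formula, there is a constant $C_1$ such that
$$f_i(w^*)\le f_i(w)\le f_i(e(\lambda))+C_1Q^2,\qquad i=1,2.$$
Since $F_\lambda(w^*)\ge F_\lambda(e(\lambda))$, it follows that $|f_1(w^*)-f_1(e(\lambda))|\le3C_1Q^2$. On $[1/4,3/4]$ we have
$$\frac{d}{d\lambda}f_1(e(\lambda))=\lambda\,g^\top B_\lambda^{-1}g\ge\frac{\ell^2}{4\kappa}.$$
So the parameters that lead to a given point $w^*\in\mathcal R$ lie in an interval of length $\lesssim Q^2/\ell^2$. These intervals cover $G$, and hence $m^*\gtrsim\ell^2/Q^2=\ell Q$.

**Case 2: all of $[0,1]$ is $(p,\varepsilon)$-resonant for some $p$.**

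Let $N=\|p\|\le\varepsilon Q$, and let $\Pi$ be the orthogonal projection onto $p^\perp$. Write $g=\gamma p/N+\Pi g$, where
$$\|\Pi g\|\le\varepsilon Q^2/N\le\ell/(4\kappa).$$
After replacing $p$ by $-p$ if needed, continuity gives $\gamma\ge\ell/2$ on $[0,1]$. Then (5) yields

$$\langle p,e'(\lambda)\rangle\ge N(\gamma/\kappa-\|\Pi g\|)\ge N\ell/(4\kappa).\tag{6}$$

The grid lies on the hyperplanes $H_k=\{x:\langle p,x\rangle=k\}$, $k\in\mathbb Z$. Each $H_k$ contains an integer point because $p$ is primitive. If $p_i\ne0$, the integer vectors $p_i\mathbf e_j-p_j\mathbf e_i$, $j\ne i$, span $p^\perp$ and have length at most $N$, where the $\mathbf e_j$ are the coordinate vectors. Hence

$$\text{every point of }H_k\text{ is within }qN\le Q/2\text{ of }H_k\cap\mathbb Z^q.\tag{7}$$

Define $\Theta=\max_{1\le j\le d}\max_{\lambda\in[0,1]}\|\Pi\nabla f_j(e(\lambda))\|$.

**Case 2a: $\Theta\ge\kappa Q/\eta$.** We show that $m^*\gtrsim\ell Q$.

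First, near the curve, dominance does not cross hyperplanes. Precisely, for $\lambda\in[1/4,3/4]$ and $w\in\mathbb Z^q$,

$$\|w-e(\lambda)\|\le Q\quad\Longrightarrow\quad\langle p,w^*\rangle=\langle p,w\rangle.\tag{8}$$

To see this, put $v=w^*-w$. From $F_\lambda(w^*)\le F_\lambda(w)$ we get $\|w^*-e(\lambda)\|\le\sqrt\kappa\,Q$, so $\|v\|\le2\kappa Q$. Expanding $f_i(w^*)\le f_i(w)$ about $e(\lambda)$ for $i=1,2$ gives
$$\lambda\langle g,v\rangle\le\kappa Q^2/2,\qquad-(1-\lambda)\langle g,v\rangle\le\kappa Q^2/2.$$
Thus $|\langle g,v\rangle|\le2\kappa Q^2$, and
$$|\langle p,v\rangle|=\frac N\gamma\,|\langle g-\Pi g,v\rangle|\le\frac{2N}{\ell}\Bigl(2\kappa Q^2+\frac{2\kappa\varepsilon Q^3}{N}\Bigr)\le8\kappa\varepsilon<1.$$
Since $\langle p,v\rangle$ is an integer, (8) follows.

Let $j$ attain the maximum defining $\Theta$. By Lemma 7, there is an interval $J_0\subseteq[1/4,3/4]$ of length at least $1/(8q+4)$ on which $\|\Pi\nabla f_j(e(\lambda))\|\ge\kappa Q$. By (6), the arc $e(J_0)$ meets $\gtrsim N\ell$ of the hyperplanes $H_k$.

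Fix one such hyperplane and a point $x_0=e(\lambda)\in H_k$ with $\lambda\in J_0$. For $s\in[0,1]$, let $y(s)$ minimize $W_s=(1-s)F_\lambda+sf_j$ over $H_k$. This path is continuous and starts at $x_0$. Since $\Pi\nabla f_j(y(1))=0$, we have $\|y(1)-x_0\|\ge Q$.

Given $\rho\in[0,Q/2]$, choose $s$ with $\|y(s)-x_0\|=\rho$. By (7), choose $w\in H_k\cap\mathbb Z^q$ within $qN$ of $y(s)$. By (8), $w^*\in H_k$. The inequality $W_s(w^*)\le W_s(w)$ then gives $\|w^*-y(s)\|\le\sqrt\kappa\,qN$.

Thus every $\rho\in[0,Q/2]$ is within $\sqrt\kappa\,qN$ of $\|w^*-x_0\|$ for some $w^*\in\mathcal R\cap H_k$. So $H_k$ contains $\gtrsim Q/N$ points of $\mathcal R$. Summing over the hyperplanes gives $m^*\gtrsim\ell Q$.

**Case 2b: $\Theta<\kappa Q/\eta$.** We show that $\mathbb H\lesssim Q$.

We first extend the gradient bound from the curve to the whole efficient set:

$$\|\Pi\nabla f_j(e)\|\lesssim Q\qquad\text{for all }e\in\mathcal E\text{ and all }j.\tag{9}$$

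By (6), $\langle p,a_2-a_1\rangle\ge N\ell/(4\kappa)$, and by Lemma 6(a), $\|e-a_1\|\le\kappa\ell$. So there is a point $y=(1-s)a_1+sa_2$ with $|s|\le4\kappa^2$ and $y-e\in p^\perp$. Each map $\Pi\nabla f_j$ is affine and has norm at most $\Theta$ at $a_1$ and $a_2$. Hence $\|\Pi\nabla f_j(y)\|\lesssim Q$. If $e$ minimizes the weighted sum $F$, then
$$\|y-e\|^2\le\langle\nabla F(y),y-e\rangle=\langle\Pi\nabla F(y),y-e\rangle.$$
Therefore $\|y-e\|\lesssim Q$, which proves (9).

Now let $w\in\mathcal E_m$ and $k=\langle p,w\rangle$. Let $[k_-,k_+]$ be the range of $\langle p,\cdot\rangle$ on $\mathcal E$. We claim that there are $e\in\mathcal E$ and $w'\in\mathbb Z^q$ such that, for a constant $C_2$,

$$\|w'-e\|\le C_2Q,\qquad\langle\nabla f_j(e),w'-w\rangle\le C_2Q\|w'-w\|\quad\text{for all }j.\tag{10}$$

If $k\in[k_-,k_+]$, take $e\in\mathcal E\cap H_k$ and choose $w'\in H_k$ by (7). Then (9) gives (10).

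If $k<k_-$, take $e\in\mathcal E$ with $\langle p,e\rangle=k_-$. By (7), choose an integer point $w'\in H_{\lfloor k_-\rfloor}$ within $qN+1$ of $e$. Write $\nabla f_j(e)=\gamma_jp/N+\Pi\nabla f_j(e)$. Since $a_j\in\mathcal E$,
$$0\ge\langle p,e-a_j\rangle=\langle p,A_j^{-1}\nabla f_j(e)\rangle,$$
which forces $\gamma_j\le\kappa\|\Pi\nabla f_j(e)\|$. Together with (9) and $0\le\langle p,w'-w\rangle\le N\|w'-w\|$, this gives (10). The case $k>k_+$ is symmetric.

By (10) and Taylor's formula at $e$, for every $j$,
$$f_j(w')-f_j(w)\le C_2Q\bigl(\|w-e\|+C_2Q\bigr)+\tfrac\kappa2C_2^2Q^2-\tfrac12\|w-e\|^2.$$
Since $w$ is nondominated, the right side is nonnegative. Hence $\|w-e\|\lesssim Q$. With Lemma 6(a), this gives $\mathbb H\lesssim Q$. ∎

*Proof of Theorem 3.* In the first alternative of Proposition 4, Lemma 6(a) gives $\mathbb H\lesssim1+\ell^{1/3}\lesssim(m^*)^{1/3}$. In the second, Lemma 6(c) gives $\mathbb H\lesssim1+\ell^{1/2}\lesssim(m^*)^{3/8}$. ∎

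### 3.6 Proof of Theorem 5

It suffices to work on $\mathbb Z^2$. For $q>2$, add the squares of the remaining coordinates to both objectives. Those coordinates then vanish on both efficient sets. Take $\mathcal X$ to be a large cube with integer vertices.

Fix $\sigma\in(0,1]$ with $(2+\sigma)/(2-\sigma)\le\kappa$. For a large integer $n$, put $L=7n^2$ and
$$f_1(x,y)=x^2+y^2+Lx+\psi(x,y),\qquad f_2(x,y)=x^2+y^2-Lx-\psi(x,y).$$
The three examples are
$$\text{(a) }\psi=2ny,\qquad\text{(b) }\psi=(2n+\sigma x)y,\qquad\text{(c) }\psi=2ny\,\chi\Bigl(\frac{x}{Dn},\frac{y}{Dn}\Bigr).$$
In (c), $\chi$ is a fixed smooth function that equals one on the unit disc and vanishes outside the disc of radius two. The Hessian of $\psi$ is then $O(1/D)$ uniformly in $n$. Fix $D\ge2$ so that its norm is at most $\sigma$.

In all three cases the Hessian eigenvalues of $f_i$ lie in $[2-\sigma,2+\sigma]\subseteq[1,3]$. So Assumption 1 holds, and Lemma 6 applies without rescaling, with $3$ in place of $\kappa$. Since $\|a_i\|\le\|\nabla f_i(0)\|\lesssim n^2$, we have $\ell\lesssim n^2$ and $\mathbb H\lesssim n$.

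*A distant nondominated point.* Let $w_0=(0,n)$, so that $f(w_0)=(3n^2,-n^2)$. Suppose an integer point satisfies $(x,y)\preceq w_0$. Adding the two inequalities gives $x^2+y^2\le n^2$, and hence $|\psi(x,y)|\le3n^2$. Taken separately, they give $n^2\le Lx+\psi\le3n^2$. So $|Lx|\le6n^2$, which forces $x=0$. Then $y^2-2ny\le-n^2$ forces $y=n$. Thus $w_0\in\mathcal E_m$.

Every point of $\mathcal E$ satisfies

$$2(x,y)=-s\,(L+\psi_x,\ \psi_y)\qquad\text{for some }s\in[-1,1].\tag{11}$$

On the disc of radius $2n$ about the origin, $\|\nabla\psi\|\le4n\le L/2$. So efficient points in that disc have $|y|\le|x|$. Therefore $\mathbb H\ge\operatorname{dist}(w_0,\mathcal E)\ge n/\sqrt2$, and $m^*\to\infty$ by Lemma 6(c).

It remains to bound $m^*$ by constant multiples of $n^3$, $n^{8/3}$ and $n^2$ in (a), (b) and (c), respectively.

*Count in (a).* The set $\mathcal E_m$ lies within $O(n)$ of a segment of length $O(n^2)$. Hence $m^*\lesssim n^3$.

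*Count in (b).* Write $g(\lambda)=2(U,V)$, where $U=L+\sigma y$ and $V=2n+\sigma x$ at $(x,y)=e(\lambda)$. Equation (11) holds with $s=1-2\lambda$. With $\tau=\sigma s/2$, it gives $U=L-\tau V$ and $V=2n-\tau U$. So the slope of $g(\lambda)$ is
$$S(\lambda)=\frac VU=\frac{b-\tau}{1-b\tau},\qquad b=\frac{2n}{L}.$$
Thus $|S|\le1$ and $S'\gtrsim1$ on $[0,1]$. By (5), $\|g\|\lesssim n^2$ and $\|e'\|\lesssim n^2$.

For $w\in\mathcal E_m$, take $e=e(\lambda)$ from Lemma 6(b), and put $r=\|w-e\|\lesssim n$. The curve has length $O(n^2)$, so $O(n^{8/3})$ points have $r<n^{2/3}$.

Now suppose $R\le r<2R$, where $R=2^in^{2/3}$ and $i\ge0$. For a small constant $c$, (5) shows that both objectives satisfy $f_j<f_j(e)+R^2/2$ on the cylinder $Z(e,g(\lambda),cR^2/n^2,cR)$. By Lemma 6(b), this cylinder contains no integer point. Lemma 8 then gives a primitive $p=(p_1,p_2)$ with
$$\|p\|\lesssim n^2/R^2,\qquad|p_2-S(\lambda)p_1|\lesssim1/R.$$
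For large $n$, the second bound forces $p_1\ne0$ and $\|p\|\lesssim|p_1|$.

For fixed $p$ and $R$, the parameter $\lambda$ is therefore confined to an interval of length $\lesssim1/(R\|p\|)$. The corresponding arc has length $\lesssim n^2/(R\|p\|)$. The number of integer points within $2R$ of this arc is
$$\lesssim R^2+n^2/\|p\|\lesssim n^2/\|p\|.$$
Summing over nonzero $p\in\mathbb Z^2$ with $\|p\|\lesssim n^2/R^2$ gives $O(n^4/R^2)$. Summing over $i$ gives $m^*\lesssim n^{8/3}$.

*Count in (c).* Since $\psi(x,0)=0$, any point $(x,y)$ with $y\ne0$ outside the disc of radius $2Dn$ is dominated by $(x,0)$. The disc contains $O(n^2)$ integer points. By Lemma 6, the points of $\mathcal E_m$ with $y=0$ have $|x|\lesssim n^2$. Hence $m^*\lesssim n^2$. ∎

## 4 CONCLUDING REMARKS

The gain over (1) can be a power of the dispersion. Shrink example (a) by the factor $L$, so that $\mathcal E$ has length of order one and $t$ has order $n^{-2}$. By Theorem 2 and the count above, $m^*$ has order $t^{-3/2}$. Bound (1) then certifies an error of order $t^{1/4}$, while Theorem 2 certifies the true order $t^{1/2}$.

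We have not optimized the constants in Theorems 2 and 3. A linear change of variables extends Theorem 3 to any lattice, with a constant that also depends on the shape of the lattice. We do not know whether this dependence is needed. Active constraints, and counts computed from noisy objective values, are not covered by these results.
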